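# BlockScan: Instance-Optimal Joint Recovery of Multiple Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, instance by instance and with the sharp constant, when several Gaussian graphical models can be recovered jointly. The benchmark is an oracle that knows all the precision matrices up to a relabeling of the nodes. We consider well-conditioned models with edges of comparable strength whose union graph has bounded degree and is hyperfinite, which includes planar, lattice and nearest-neighbor networks. We propose a procedure, BlockScan, that knows neither the shape of the graphs nor how they are related, and prove that it reaches the oracle's threshold for recovering almost all edges. Under a standard sample size condition it matches the oracle's whole misclassification curve. Apart from $o(p)$ exceptions, an edge is then recoverable exactly when its endpoints lie in a set of nodes whose multivariate mutual information exceeds $\log p$. For weak edges, the same procedure is asymptotically Bayes optimal for a large family of random graph priors. One consequence is that joint estimation does not need shared edges: $K$ graphs with no edge in common can reduce the required sample size per class by the full factor $K$.

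**Keywords:** graphical models, joint estimation, instance optimality, compound decisions, multivariate mutual information, hyperfinite graphs

## 1. Introduction

A Gaussian graphical model (GGM) records conditional dependence among $p$ variables through the nonzero entries of a precision matrix. When observations come from $K$ related classes, each class has its own graph, and one hopes to learn the graphs better together than apart.

Existing joint methods treat two graphs as similar when they have edges in the same positions. Penalized methods group the $K$ entries belonging to a pair of nodes (Guo et al., 2011; Danaher et al., 2014), and Bayesian methods couple the edge indicators through a hierarchical prior (Peterson et al., 2015; Yang et al., 2021). For their GemBag procedure, Yang et al. (2021) proved selection consistency when signals exceed a large multiple of $\sqrt{(\log p)/n}$. They also showed that it misclassifies fewer entries than separate estimation under a similarity condition. This leaves open what the smallest achievable misclassification error is for a given collection of graphs, what kind of similarity lowers it, and whether one procedure can attain it without knowing the kind of similarity in advance.

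In this paper, we answer these questions for a broad family of sparse graphs. Locating one edge among all pairs costs about $\log p$ nats, and a sparse prior with independent edges charges this price for every edge. Locating a connected group of $m$ nodes costs only $(m-1)\log p$, however many edges it contains and whichever classes they belong to. We turn this observation into a procedure, and prove that even an oracle knowing the true parameters up to relabeling cannot improve on it.

Section 2 defines the relevant information measure and the procedure. Section 3 states the guarantees and compares them with earlier work. Section 4 discusses computation and limitations. The proofs are in the appendices.

### Notations

Let $V=\{1,\dots,p\}$. For a matrix $\Sigma$ and $B\subseteq V$, $\Sigma_B$ is the principal submatrix on $B$. A partition $\mathcal P$ has $|\mathcal P|$ blocks, and it *separates* a pair whose elements lie in different blocks. The common refinement of two partitions is $\mathcal P\wedge\mathcal Q$, and their finest common coarsening is $\mathcal P\vee\mathcal Q$. We write $H$ for Shannon entropy and $\mathrm{KL}$ for Kullback–Leibler divergence.

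The constants $c,C,\kappa$, and those implicit in $\asymp$, depend only on $K,d,\xi,a_0,a_1$ from Section 3.1 and may change between occurrences. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $p\to\infty$. They are uniform over models but may depend on fixed tuning and accuracy parameters.

## 2. Joint Recovery by Scanning Blocks

Class $k\in\{1,\dots,K\}$ provides $n_k$ independent observations from $N_p(0,\Sigma_k)$, and the classes are independent. Write $\Theta_k=\Sigma_k^{-1}=(\theta_{k,ij})$ and $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_K)$. Let $E_k$ be the edge set of class $k$, and let $G=(V,E)$ with $E=\bigcup_kE_k$ be the union graph. A *class edge* is a pair $(k,e)$ with $e\in E_k$. Put
$$u_k=\sqrt{(\log p)/n_k}.$$
The misclassification risk of an estimator $\hat E=(\hat E_1,\dots,\hat E_K)$ is
$$\mathcal R(\hat E,\boldsymbol\Theta)=\mathbb E\sum_{k=1}^K|\hat E_k\,\triangle\,E_k|.$$

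### 2.1 The Information Index of an Edge

For $B\subseteq V$ and a partition $\mathcal P$ of $B$, define
$$h(B)=\sum_{k=1}^K\frac{n_k\log\det\Sigma_{k,B}}{2\log p},\qquad T(\mathcal P)=\sum_{U\in\mathcal P}h(U)-h(B).\tag{1}$$
Thus $T(\mathcal P)\log p$ is the divergence between the law of all data on $B$ and the product of its marginals on the blocks. For $|B|\ge2$, let
$$\mathcal I(B)=\min_{\mathcal P:\,|\mathcal P|\ge2}\frac{T(\mathcal P)}{|\mathcal P|-1}.\tag{2}$$
In units of $\log p$, this is the multivariate mutual information that arose in secret key agreement (Csiszár and Narayan, 2004; Chan et al., 2015). Define
$$\lambda_{ij}=\max_{B\ni i,j}\mathcal I(B),\qquad M(t)=\#\{\text{class edges }(k,\{i,j\}):\lambda_{ij}<t\}.\tag{3}$$
Let $M_L(t)$ be the same count when the maximum is restricted to $|B|\le L$.

### 2.2 Bayesian Motivation

Give a partition $\mathcal P$ of $B$ prior weight proportional to $p^{\tau|\mathcal P|}$. Let its blocks be independent in every class, with flat priors on the covariances inside them. As in the random-cluster model (Fortuin and Kasteleyn, 1972), this prior penalizes the merging of components. It places no further penalty on edges within a component.

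Let $\hat h,\hat T,\hat{\mathcal I}$ be (1) and (2) with $\Sigma_k$ replaced by the sample correlation matrix $R_k$, computed without centering. After maximizing over the covariances, the log posterior of the undivided set exceeds that of $\mathcal P$ by $\{\hat T(\mathcal P)-\tau(|\mathcal P|-1)\}\log p$. Hence the undivided set is a posterior mode exactly when $\hat{\mathcal I}(B)\ge\tau$.

### 2.3 Structure Recovery

**BlockScan** has parameters $\tau>1$, $L\ge2$ and $a_0>0$.

1. Flag every set $B$ with $2\le|B|\le L$ and $\hat{\mathcal I}(B)\ge\tau$.
2. Let $\hat N_i$ be the union of $\{i\}$ and all flagged sets containing $i$.
3. For $i<j$, put $\{i,j\}$ in $\hat E_k$ if $j\in\hat N_i$, the matrix $R_{k,\hat N_i}$ is invertible, and $|(R_{k,\hat N_i}^{-1})_{ij}|\ge a_0u_k/2$.

We denote the output by $\hat E^{\tau,L}$.

## 3. Theoretical Guarantees

### 3.1 Conditions

The numbers $K,d,\xi,a_0,a_1$ and the function $L_0$ below are fixed.

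**(A.1) Eigenvalue condition.** Each $\Sigma_k$ has unit diagonal and eigenvalues in $[1/\xi,\xi]$.

**(A.2) Sparsity and signal condition.** The graph $G$ has maximum degree at most $d$, and $a_0u_k\le|\theta_{k,ij}|\le a_1u_k$ for every class edge. Also $u_k\le\xi/a_0$, which is automatic if class $k$ has an edge.

**(A.3) Hyperfiniteness.** For every $\delta>0$, deleting at most $\delta p$ edges of $G$ leaves components with at most $L_0(\delta)$ nodes.

**(A.4) Sample size condition.** $n_k\ge(4\xi da_1^2/a_0)^2\log p$ for every $k$.

BlockScan is scale invariant, so the unit diagonal costs nothing in the upper bounds. In the lower bounds, it prevents units of measurement from revealing the labels. Condition (A.2) describes the critical scale, and $a_0$ may be arbitrarily small. It allows edges of constant strength with $n_k\asymp\log p$, as well as weak edges with much larger $n_k$.

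Condition (A.3) is hyperfiniteness in the sense of Elek (2007). By separator theorems, it holds for bounded-degree planar graphs and for nearest-neighbor graphs in fixed dimension (Lipton and Tarjan, 1980; Miller et al., 1997). It also holds for lattices and band graphs. Condition (A.4) has the form $n\gtrsim d^2\log p$ used by Yang et al. (2021). Its only role is to remove a constant: **throughout the paper, $\kappa=1$ when (A.4) holds.**

### 3.2 Misclassification Error

Our first result applies to every graph of bounded degree.

**Theorem 1.** *Suppose that (A.1) and (A.2) hold. For fixed $L\ge2$ and $1<\tau<t$,*
$$\mathcal R(\hat E^{\tau,L},\boldsymbol\Theta)\le\kappa M_L(t)+o(p).$$

The proof is in Appendix A.1.

### 3.3 Instance Optimality

Let $\boldsymbol\Theta^\sigma$ be the model obtained by applying one permutation $\sigma$ to the nodes of all classes. The *oracle risk* is
$$\mathcal R^*(\boldsymbol\Theta)=\min_{\hat E}\frac1{p!}\sum_\sigma\mathcal R(\hat E,\boldsymbol\Theta^\sigma).$$
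The minimizer may use the unlabeled graphs, their overlaps and all edge weights. Any method that treats the nodes symmetrically has risk at least $\mathcal R^*(\boldsymbol\Theta)$ at $\boldsymbol\Theta$ itself, even if its prior and tuning are chosen with knowledge of $\boldsymbol\Theta$.

**Theorem 2.** *Suppose that (A.1)–(A.3) hold. For every $\varepsilon\in(0,1/2)$ there is an $L$ such that, with $\tau=1+\varepsilon/4$ and for all large $p$,*
$$\mathcal R(\hat E^{\tau,L},\boldsymbol\Theta)\le\kappa M(1+\varepsilon)+\varepsilon p,\qquad \mathcal R^*(\boldsymbol\Theta)\ge\kappa^{-1}M(1-\varepsilon)-\varepsilon p.$$
*The value of $L$ and the required size of $p$ depend only on $\varepsilon$, $L_0$ and the constants in the conditions.*

The proof is in Appendices A.2 and A.3. Multiplying all sample sizes by a factor multiplies every $\lambda_{ij}$ by the same factor. Theorem 2 therefore locates the sample size needed to recover almost all edges, including its constant, whether or not (A.4) holds. Under (A.4) it gives the whole error curve: with $(1+\varepsilon)/(1-\varepsilon)$ times the oracle's sample sizes, BlockScan makes at most $2\varepsilon p$ more errors in expectation.

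Since $M_L$ decreases in $L$, one can let $L\to\infty$ and $\tau\downarrow1$ sufficiently slowly. This gives a single procedure that works for every $\varepsilon$ and every $L_0$.

The next result compares joint and separate estimation without any assumption on edge overlap. Let $\mathcal I^{(k)}$ and $M^{(k)}$ be computed from class $k$ alone.

**Corollary 3.** *We have $\mathcal I(B)\ge\sum_k\mathcal I^{(k)}(B)$ and $M(t)\le\sum_kM^{(k)}(t)$. In the setting of Theorem 2 with (A.4), BlockScan has risk at most $\sum_kM^{(k)}(1+\varepsilon)+\varepsilon p$. The $K$ oracles that each see one class have total risk at least $\sum_kM^{(k)}(1-\varepsilon)-K\varepsilon p$.*

For stationary models the threshold is explicit.

**Corollary 4.** *Suppose that (A.1) and (A.2) hold, $p$ is prime, and each $\Theta_k$ is circulant with bounded bandwidth. Then every $\lambda_{ij}$ equals*
$$J=-\frac{\sum_kn_k\log\det\Sigma_k}{2(p-1)\log p}.$$
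*For large $p$, BlockScan has risk at most $\varepsilon p$ if $J\ge1+\varepsilon$, and $\mathcal R^*(\boldsymbol\Theta)\ge cp$ if $J\le1-\varepsilon$.*

For example, let class $k$ join each $i$ to $i\pm k$ modulo $p$, with the same weight and sample size in every class. The $K$ cycles have no edge in common, and their covariance matrices have equal determinants. The threshold for the sample size per class is therefore $1/K$ times that of a single class, exactly as if the graphs were identical.

### 3.4 Tree Packing and Random Graphs

When edges are weak, the index becomes combinatorial, and optimality extends to random graphs that are far from hyperfinite.

A *template* is a graph $G'=(V',E')$ that satisfies (A.3) and has $|V'|\le dp$. Each edge carries a nonzero vector $(\theta'_{k,e})_k$, whose nonzero entries satisfy $2a_0u_k\le|\theta'_{k,e}|\le a_1u_k/2$. A *placement* is a map $\sigma:V'\to V$, not necessarily injective, that sends distinct edges to distinct pairs of distinct nodes and produces a graph of maximum degree at most $d$.

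Given $\sigma$, let $W_k$ be the symmetric matrix with entry $\theta'_{k,e}$ at $\sigma(e)$ and zeros elsewhere. Let $\Sigma_k$ be the correlation matrix of $(I+W_k)^{-1}$. Put
$$w_e=\sum_k\frac{n_k\theta_{k,e}'^{\,2}}{2\log p},\qquad h'(B)=-\sum_{e\in E',\,e\subseteq B}w_e,$$
and define $T',\mathcal I',\lambda',M'$ from $h'$ as in (1)–(3). Then $T'(\mathcal P)$ is the total weight of the edges separated by $\mathcal P$. By the theorem of Tutte (1961) and Nash-Williams (1961), $\mathcal I'(B)$ is the value of the largest fractional packing of spanning trees of $B$ under the capacities $w_e$. An isolated edge of weight $w$ has index $w$, while the edges of a triangle with equal weights have index $3w/2$.

**Theorem 5.** *Suppose that $\min_kn_k/\log p\to\infty$, and let $\sigma$ be a random placement with*
$$H(\sigma)\ge(|V'|-o(p))\log p.\tag{4}$$
*For every $\varepsilon\in(0,1/2)$ there is an $L$ such that, with $\tau=1+\varepsilon/4$ and for all large $p$, BlockScan has risk at most $M'(1+\varepsilon)+\varepsilon p$ at every placement. Every estimator, even one that knows the template and the law of $\sigma$, has average risk at least $M'(1-\varepsilon)-\varepsilon p$.*

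The proof is given together with that of Theorem 2. Three cases show its scope.

- **A fixed hyperfinite graph.** Take $V'=V$ and a uniform permutation $\sigma$. Suppose that each class graph is connected and its edges satisfy $n_k\theta_{k,e}'^{\,2}\ge2\omega_k\log p$. Then $\mathcal I'(V)\ge\sum_k\omega_k$. The signal strengths of the classes add, whether or not their edges coincide.
- **Independent edges.** Let the template be a matching with at most $dp/4$ edges. When these are placed one at a time, at least $p/2$ nodes always have degree below $d$, so each edge has at least $cp^2$ possible positions. Hence (4) holds for the uniform placement and for any law with density at most $e^{O(p)}$ relative to it. After conditioning on the degree bound and the list of edge vectors, this covers the bi-level graph prior of Yang et al. (2021). It also covers their covariate-dependent proposal when the node probabilities stay away from zero and one. Here $\lambda'_e=w_e$.
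- **A baseline graph with random additions.** Take the disjoint union of the two preceding templates, with $d$ large enough to leave room for the added edges.

The passage from fixed graphs to random placements is necessary, because Theorem 2 fails without (A.3).

**Proposition 6.** *For every $d$ there is a family of models with $K=1$, satisfying (A.1), (A.2) and (A.4), such that for large $p$ every member has $\mathcal R^*\le10p$, while every estimator has risk at least $(d/4-o(1))p$ at some member.*

### 3.5 Comparisons with Existing Works

For one GGM, Wang et al. (2010) and Misra et al. (2020) bound the worst-case sample complexity of exact recovery. For several GGMs, guarantees for support recovery or edge testing are given by Honorio et al. (2012), Ren et al. (2019), Yang et al. (2021) and Bhowal et al. (2026). Their gains come from combining entries at the same position. Our results allow $o(p)$ errors, and in return give a sharp threshold for each instance and a gain that persists for disjoint edge sets. Corollary 3 is the counterpart of Proposition 7 of Yang et al. (2021), with separate oracles as competitors and no overlap condition.

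The closest sharp thresholds concern hidden structures of known form. Dai et al. (2019) study matchings with correlated Gaussian features. Ding et al. (2021) find the threshold for a hidden ring lattice with independent edge weights, and the weak-edge limit of Corollary 4 agrees with their formula. Hou and Liu (2026) treat more general known collections of graphs with independent weights. Lee et al. (2025) obtain error curves for a known subgraph planted in an Erdős–Rényi graph. In Theorem 2 the shape and weights are unknown to the procedure, and the edge statistics can be strongly dependent.

The permutation oracle comes from compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009), and Valiant and Valiant (2016) use it for discrete distributions. Permuting nodes preserves an entire network, so our oracle knows much more than the list of parameter values. Newman and Sohler (2013) showed that hyperfinite graphs are approximately determined by local statistics, which is related in spirit.

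Optimal partitions for (2) are studied by Narayanan (1991) and Chan et al. (2016), and Lemma 8(a) below belongs to that theory. The connection between (2) and tree packing appears in Nitinawarat and Narayan (2010). Raman and Varshney (2017) use empirical multivariate information for image clustering and registration. Our contribution is to show that this quantity, at level $\log p$, gives the statistical limit of graph recovery, and that the limit can be attained adaptively.

## 4. Computation and Limitations

Given the sample correlations, BlockScan flags sets in $O(p^L)$ operations and then inverts $Kp$ matrices. It runs in polynomial time for each fixed accuracy, but the exponent can be large, and we do not claim that it is practical as it stands. The results do not cover unbounded degrees, growing $K$, edge strengths of different orders within a class, or recovery with no errors at all.

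## Appendix A. Proofs of the Main Results

Define
$$s_{ij}=\sum_k\Sigma_{k,ij}^2/u_k^2.$$
For a partition $\mathcal P$ of $V$, let $\mathrm{cut}(\mathcal P)$ be the number of class edges it separates, and put
$$\Phi_t(\mathcal P)=t|\mathcal P|-T(\mathcal P),\qquad \Delta_t(\mathcal P)=\max\Phi_t-\Phi_t(\mathcal P).$$
We use four lemmas, all under (A.1) and (A.2). They are proved in Appendix B.

**Lemma 7.**

(a) *$\sum_{j\ne i}s_{ij}\le C$ for every $i$.*

(b) *If $\mathcal Q$ refines $\mathcal P$, then $T(\mathcal Q)-T(\mathcal P)\asymp\sum s_{ij}$, summed over the pairs separated by $\mathcal Q$ but not by $\mathcal P$.*

(c) *$T(\mathcal P)\asymp\mathrm{cut}(\mathcal P)$ for partitions of $V$.*

(d) *Under (A.4), $s_{ij}\ge c$ for $\{i,j\}\in E$.*

(e) *$T(\mathcal P)$ does not increase when the blocks are replaced by subsets.*

**Lemma 8.** *For $t>0$, let $\mathcal P_t$ be a maximizer of $\Phi_t$ with the fewest blocks.*

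(a) *Nodes $i\neq j$ share a block of $\mathcal P_t$ if and only if $\lambda_{ij}\ge t$. Hence $M(t)=\mathrm{cut}(\mathcal P_t)$.*

(b) *If $0<t<t'\le2$, every partition $\mathcal Q$ of $V$ satisfies $\mathrm{cut}(\mathcal Q)\le\kappa M(t')+C\Delta_t(\mathcal Q)/(t'-t)$.*

(c) *If $0<t'<t\le2$, every partition $\mathcal Q$ of $V$ satisfies $M(t')\le\kappa\,\mathrm{cut}(\mathcal Q)+C\Delta_t(\mathcal Q)/(t-t')$.*

(d) *Every partition $\mathcal C$ of $V$ has a refinement $\mathcal Q$ with $\Delta_t(\mathcal Q)\le C\,\mathrm{cut}(\mathcal C)$, whose nonsingleton blocks all satisfy $\mathcal I(B)\ge t$.*

*The same statements hold for a template, with primed quantities and $\kappa=1$.*

**Lemma 9.** *Let $U\subseteq V$ have bounded size. With probability $1-o(1)$,*
$$|R_{k,ij}-\Sigma_{k,ij}|\le u_k(\log p)^{-1/4}\quad\text{for all }k\text{ and }i,j\in U.\tag{5}$$
*On this event, $\hat h(B)=h(B)+o(1)$ for all $B\subseteq U$.*

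**Lemma 10.** *Given $L,x_0,\gamma>0$, the following holds for all sufficiently small $\eta>0$ and all large $p$. If $\mathcal P$ partitions a set of at most $L$ nodes and $s_{ij}\le\eta$ for all pairs that it separates, then*
$$\mathbb P\{\hat T(\mathcal P)\ge x\}\le p^{-x+\gamma}\qquad\text{for all }x\le x_0.$$

Let $G_\eta$ be the graph joining $i$ and $j$ when $\{i,j\}\in E$ or $s_{ij}>\eta$. By Lemma 7(a), its maximum degree is at most $d+C/\eta$. Choosing one node in each component shows that
$$\#\{\text{tuples of at most }L\text{ distinct nodes inducing }m\text{ components of }G_\eta\}=O(p^m).\tag{6}$$
Lemma 10 applies to the partition of such a tuple into its components.

We also need the effect of marginalization. For $i\in N\subseteq V$ and $D=V\setminus N$, the Schur complement formula gives
$$(\Sigma_{k,N}^{-1})_{ij}=\theta_{k,ij}-b_j,\qquad b=(\Theta_k)_{ND}(\Theta_k)_{DD}^{-1}(\Theta_k)_{Di}.$$
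If $i$ has $m$ class-$k$ neighbors in $D$, then
$$\|b\|_2^2\le\xi^4a_1^2u_k^2m,\qquad \|b\|_\infty\le\xi da_1^2u_k^2.\tag{7}$$
Under (A.4), the second bound is at most $a_0u_k/4$.

### A.1 Proof of Theorem 1

Apply Lemma 10 with $\gamma=(\tau-1)/2$ and $x_0=\tau L$. By Lemma 7(b), a set of at most $L$ nodes that is disconnected in $G_\eta$ has $\mathcal I(B)\le CL^2\eta$. Take $\eta$ small enough that this is less than $t$.

**Step 1. Few flagged sets are spurious.** Call a flagged set *spurious* if it is disconnected in $G_\eta$. If it has $m\ge2$ components, their partition has $\hat T\ge\tau(m-1)$. By (6) and Lemma 10, the expected number of spurious sets is at most
$$\sum_{m=2}^LO(p^m)\,p^{-\tau(m-1)+\gamma}=O(p^{1-\gamma}).$$

Let $U_i$ be the ball of radius $L$ about $i$ in $G_\eta$, which has bounded size. Call $i$ *good* if it lies in no spurious set and (5) holds on $U_i$. The expected number of other nodes is $o(p)$.

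Assign each error on a pair $i<j$ to $i$. At most $K(d+|\hat N_i|)$ errors are assigned to $i$, and $|\hat N_i|$ is at most $|U_i|$ plus $L$ times the number of spurious sets containing $i$. Nodes that are not good therefore contribute $o(p)$ errors in expectation.

**Step 2. Errors at good nodes.** Let $i$ be good, so that $\hat N_i\subseteq U_i$. Every $B\ni i$ with $|B|\le L$ and $\mathcal I(B)\ge t$ is connected in $G_\eta$ and lies in $U_i$. By Lemma 9 it is flagged for large $p$. Thus any class edge from $i$ to a node outside $\hat N_i$ is counted by $M_L(t)$.

By (5), the entries of $R_{k,\hat N_i}^{-1}$ differ from those of $\Sigma_{k,\hat N_i}^{-1}$ by $o(u_k)$. A pair with $j\in\hat N_i$ can therefore be misclassified in class $k$ only if $|b_j|>a_0u_k/4$, where $N=\hat N_i$.

Under (A.4) there is no such $j$. In general, (7) bounds their number by $16\xi^4(a_1/a_0)^2$ times the number of class-$k$ neighbors of $i$ outside $\hat N_i$. Summing over $i$ and $k$ gives the result with $\kappa=1+32\xi^4(a_1/a_0)^2$. ∎

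### A.2 Upper Bounds in Theorems 2 and 5

Fix $\delta>0$. By (A.3), there is a partition $\mathcal C$ with blocks of size at most $L=\max\{2,L_0(\delta)\}$ and $\mathrm{cut}(\mathcal C)\le K\delta p$. Take $\mathcal Q$ from Lemma 8(d) with $t=1+\varepsilon/2$. Lemma 8(b) gives
$$M_L(1+\varepsilon/2)\le\mathrm{cut}(\mathcal Q)\le\kappa M(1+\varepsilon)+C\delta p/\varepsilon.$$
Since $C$ does not depend on $L$, taking $\delta$ small and applying Theorem 1 proves the upper bound in Theorem 2.

In the setting of Theorem 5, $W_k$ has operator norm $O(u_k)=o(1)$, so
$$\Sigma_k=I-W_k+O(u_k^2)\quad\text{in operator norm}.\tag{8}$$
The off-diagonal entries of $\Theta_k$ are those of $W_k$ multiplied by $1+o(1)$. Hence (A.1), (A.2) and (A.4) hold for large $p$, with $\xi=2$.

For $B\subseteq V$ of bounded size,
$$\log\det\Sigma_{k,B}=-\sum_{\{i,j\}\subseteq B}W_{k,ij}^2+O(u_k^3).$$
Consequently, for every partition $\mathcal P$ of $B$,
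$$T(\mathcal P)=\sum_{e:\ \sigma(e)\subseteq B\text{ is separated by }\mathcal P}w_e+o(1).\tag{9}$$

Construct $\mathcal Q$ as above on the template, and let $B$ be one of its nonsingleton blocks. A partition of $\sigma(B)$ pulls back to a partition of $B$ with the same number of blocks. So (9) gives $\mathcal I(\sigma(B))\ge\mathcal I'(B)-o(1)$. For large $p$,
$$M_L(1+\varepsilon/3)\le\mathrm{cut}(\mathcal Q)\le M'(1+\varepsilon)+C\delta p/\varepsilon,$$
and Theorem 1 again applies. ∎

### A.3 Lower Bounds in Theorems 2 and 5

We treat both theorems at once. For Theorem 2, let $V',E',T',M'$ be the quantities of the given model, and let $\sigma$ be a uniform permutation, which satisfies (4). In both cases the data $Y$ have law $P_\sigma$ given $\sigma$, and $\mathrm{cut}$, $\Phi_1$, $\Delta_1$ refer to partitions of $V'$.

Fix $\delta>0$, and take $\mathcal C$ and $L$ as in Appendix A.2. We bound $H(\sigma\mid Y)$ from both sides. The upper bound decreases when an estimator finds edges of low index, and this limits how many it can find.

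**Step 1. A lower bound on $H(\sigma\mid Y)$.** By Lemma 8(d), there is a refinement $\mathcal P$ of $\mathcal C$ with $\Delta_1(\mathcal P)\le C\delta p$. Order the nodes within each of its blocks.

The *type* of a block consists of its size and the parameters on its pairs, rounded to the nearest multiple of $n_k^{-1/2}$. These parameters are $\Sigma_{k,ij}$ for Theorem 2 and $\theta'_{k,e}$ for Theorem 5, with zero on non-edges in the latter case. They are $O(u_k)$, so the number of types is $N=(\log p)^{O(1)}$.

Let $Z$ record, for each type, the multiset of tuples $\sigma(B)$ over blocks $B$ of that type. If type $\alpha$ has $m_\alpha$ blocks of size $\ell_\alpha$, then $Z$ takes at most
$$\prod_\alpha\frac{(p^{\ell_\alpha}+m_\alpha)^{m_\alpha}}{m_\alpha!}$$
values. We have $m_\alpha\le dp$, $\prod_\alpha m_\alpha!\ge|\mathcal P|!\,N^{-|\mathcal P|}$ and $\log|\mathcal P|!\ge|\mathcal P|\log p-p$. Therefore
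$$H(Z)\le(|V'|-|\mathcal P|)\log p+O(p\log\log p).\tag{10}$$

We next construct a law $Q_Z$, determined by $Z$, such that
$$\mathrm{KL}(P_\sigma\|Q_Z)\le(T'(\mathcal P)+o(p))\log p.\tag{11}$$

For Theorem 2, make the tuples $\sigma(B)$ independent and Gaussian with their rounded correlation matrices. The divergence from $P_\sigma$ to the product of its marginals is $T'(\mathcal P)\log p$. Rounding adds $O(1)$ per block, by (15) below. This gives (11).

For Theorem 5, use the covariances $\tilde\Sigma_k=I-\tilde W_k$, where $\tilde W_k$ keeps only the edges inside blocks of $\mathcal P$, with rounded weights. Both $\Sigma_k$ and $\tilde\Sigma_k$ are $I+o(1)$ in operator norm, so
$$\mathrm{KL}(P_\sigma\|Q_Z)=(1+o(1))\sum_k\frac{n_k}4\|\Sigma_k-\tilde\Sigma_k\|_F^2.$$
By (8), the squared norm equals $2\sum_{e\text{ separated by }\mathcal P}\theta_{k,e}'^{\,2}+o(pu_k^2)$. This again gives (11).

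The mutual information between $\sigma$ and $Y$ is at most $H(Z)$ plus their conditional mutual information given $Z$. The latter is at most $\mathbb E\,\mathrm{KL}(P_\sigma\|Q_Z)$. Combining (4), (10) and (11),
$$H(\sigma\mid Y)\ge(\max\Phi_1-C\delta p-o(p))\log p.\tag{12}$$

**Step 2. Counting plausible positions of a block.** For $U\in\mathcal C$ and a set $F$ of edges of $E'$ inside $U$, let
$$\varphi(U,F)=\max\{|\mathcal Q|-T'(\mathcal Q):\ \mathcal Q\text{ partitions }U\text{ and separates no edge of }F\}.$$
The one-block partition shows that $\varphi\ge1$. Let $\mathcal A(U,F)$ be the set of injective maps $v:U\to V$ satisfying
$$v(F)\subseteq\sigma(E'),\qquad \hat T(v(\mathcal Q))\ge T'(\mathcal Q)-\delta\ \text{ for all partitions }\mathcal Q\text{ of }U.\tag{13}$$

These values of $T'(\mathcal Q)$ are at most $CL$. Condition on $\sigma$, and form $G_\eta$ for the model $P_\sigma$, with $\eta$ from Lemma 10 for $x_0=CL$ and $\gamma=\delta$.

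Consider an injective map $v$ satisfying the first condition in (13). The components of $v(U)$ in $G_\eta$ pull back to a partition $\mathcal Q$ that separates no edge of $F$. By (6), there are $O(p^{|\mathcal Q|})$ maps with a given $\mathcal Q$. By Lemma 10, each satisfies the second condition with probability at most $p^{-T'(\mathcal Q)+2\delta}$. Thus $\mathbb E|\mathcal A(U,F)|=O(p^{\varphi(U,F)+2\delta})$.

There are boundedly many sets $F$, so
$$\Xi_U=1+\sum_F|\mathcal A(U,F)|\,p^{-\varphi(U,F)-2\delta}\quad\text{satisfies}\quad\mathbb E\log\Xi_U=O(1).$$

Call $U$ *regular* if $\sigma|_U\in\mathcal A(U,\varnothing)$. We claim that the expected number of irregular blocks is $o(p)$. When $\sigma|_U$ is injective, $U$ is regular with probability $1-o(1)$ by Lemma 9, together with (9) in the case of Theorem 5. If $X$ counts the blocks on which $\sigma$ is not injective, describing first the coincidences within each block gives
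$$H(\sigma)\le(|V'|-\mathbb EX)\log p+O(p).$$
By (4), $\mathbb EX=o(p)$, which proves the claim.

**Step 3. An upper bound on $H(\sigma\mid Y)$.** Let $(\hat E_k)$ be a deterministic Bayes estimator with average risk $r$, and let $S=\bigcup_k\hat E_k$. Comparison with the empty estimator gives $r\le Kdp$, so $\mathbb E|S|=O(p)$. Let
$$F=\{e\in E':\sigma(e)\in S\}$$
be the set of edges found, and let $F_U$ consist of those inside $U$.

Let $\Lambda$ record the set $F$, the set $\sigma(F)$, and which blocks are regular. Since $\sigma(F)$ is a subset of $S$, and $S$ is determined by $Y$,
$$H(\Lambda\mid Y)\le(|E'|+\mathbb E|S|+|\mathcal C|)\log2=O(p).$$

For a regular block $U$, list the injective maps $v$ that satisfy $v(F_U)\subseteq\sigma(F)$ and the second condition in (13). This list is determined by $(Y,\Lambda)$, contains $\sigma|_U$, and is contained in $\mathcal A(U,F_U)$. Its size is therefore at most $p^{\varphi(U,F_U)+2\delta}\,\Xi_U$. An irregular block has at most $p^L$ possible positions. Hence
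$$H(\sigma\mid Y)\le\Big(\mathbb E\sum_{U\in\mathcal C}\varphi(U,F_U)+C\delta p+o(p)\Big)\log p.\tag{14}$$

**Step 4. Comparison.** Combine the partitions attaining $\varphi(U,F_U)$ into a random partition $\mathcal Q$ of $V'$. By (1),
$$\sum_U\varphi(U,F_U)=\Phi_1(\mathcal Q)+T'(\mathcal C)\le\Phi_1(\mathcal Q)+C\delta p.$$
So (12) and (14) give $\mathbb E\Delta_1(\mathcal Q)\le C\delta p+o(p)$.

Every class edge separated by $\mathcal Q$ is either separated by $\mathcal C$ or missed by the estimator. Hence $\mathbb E\,\mathrm{cut}(\mathcal Q)\le r+K\delta p$. Lemma 8(c), with $t=1$ and $t'=1-\varepsilon$, now yields
$$M'(1-\varepsilon)\le\kappa r+C\delta p/\varepsilon+o(p).$$
The constant $C$ depends on neither $\delta$ nor $L$. Taking $\delta$ small completes the proof. ∎

## Appendix B. Other Proofs

**Proof of Lemma 7.** Part (a) follows from $\Sigma_{-i,i}=-\Theta_{-i,-i}^{-1}\Theta_{-i,i}$, which gives $\sum_{j\ne i}\Sigma_{k,ij}^2\le\xi^2da_1^2u_k^2$.

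For covariance matrices $\Sigma$ and $\tilde\Sigma$, the Gaussian divergence equals $\frac12\sum(x-1-\log x)$, summed over the eigenvalues $x$ of $\tilde\Sigma^{-1/2}\Sigma\tilde\Sigma^{-1/2}$. If both have eigenvalues in $[1/(2\xi),2\xi]$, it follows that
$$\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\tilde\Sigma)\big)\asymp\|\Sigma-\tilde\Sigma\|_F^2\asymp\|\Sigma^{-1}-\tilde\Sigma^{-1}\|_F^2.\tag{15}$$
Principal submatrices and block-diagonal parts inherit the eigenvalue bounds.

For (b), apply (15) within each block of $\mathcal P$, taking $\tilde\Sigma$ to be the block-diagonal part along $\mathcal Q$, and sum. For the lower bound in (c), the inverse of the block-diagonal part of $\Sigma_k$ vanishes on separated pairs, so (15) and (A.2) apply. For the upper bound, the product of the marginals minimizes the divergence among product laws. We may therefore compare with the Gaussian whose precision matrix is the block-diagonal part of $\Theta_k$.

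For (d), let $\{i,j\}\in E_k$ and $\rho=\Sigma_{k,ij}$. Taking $N=\{i,j\}$ in (7) gives $|\rho|/(1-\rho^2)\ge3a_0u_k/4$, while $1-\rho^2\ge1-|\rho|\ge1/\xi$. Part (e) is the data processing inequality. ∎

**Proof of Lemma 8.** (a) Splitting a block of $\mathcal P_t$ cannot increase $\Phi_t$, so each nonsingleton block has $\mathcal I(B)\ge t$. Merging $m\ge2$ blocks strictly decreases $\Phi_t$, so these blocks have $T<t(m-1)$. By Lemma 7(e), if a set $B$ meets exactly $m\ge2$ blocks, then
$$T(\mathcal P_t|_B)<t(m-1).\tag{16}$$
Such a set has $\mathcal I(B)<t$. This proves (a).

(b) Start from $\mathcal Q$. For each block $B$ of $\mathcal P_{t'}$ in turn, merge the $m$ current blocks that meet $B$. If $m\ge2$, then $\mathcal I(B)\ge t'$, and Lemma 7(e) shows that $T$ decreases by some $g\ge t'(m-1)$. Thus $\Phi_t$ increases by at least $(1-t/t')g$. Summing,
$$T(\mathcal Q)-T(\mathcal Q\vee\mathcal P_{t'})\le\frac{t'}{t'-t}\Delta_t(\mathcal Q).$$
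Since $T(\mathcal Q\vee\mathcal P_{t'})\le T(\mathcal P_{t'})$, Lemma 7(c) gives the claim. Under (A.4), parts (b) and (d) of Lemma 7 show that the left side is at least $c$ times the number of class edges separated by $\mathcal Q$ but not by $\mathcal P_{t'}$. This gives $\kappa=1$.

(c) Split each block of $\mathcal Q$ along $\mathcal P_{t'}$. By (16), a split into $m$ pieces increases $T$ by some $g\le t'(m-1)$. It therefore increases $\Phi_t$ by at least $(t/t'-1)g$. Summing,
$$T(\mathcal Q\wedge\mathcal P_{t'})-T(\mathcal Q)\le\frac{t'}{t-t'}\Delta_t(\mathcal Q).$$
Since $T(\mathcal P_{t'})\le T(\mathcal Q\wedge\mathcal P_{t'})$, Lemma 7(c) gives the claim. Under (A.4), the left side is at least $c$ times the number of class edges separated by $\mathcal P_{t'}$ but not by $\mathcal Q$. This gives $\kappa=1$.

(d) A pair separated by $\mathcal P_t\wedge\mathcal C$ but not by $\mathcal P_t$ is separated by $\mathcal C$. Parts (b) and (c) of Lemma 7 give
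$$T(\mathcal P_t\wedge\mathcal C)-T(\mathcal P_t)\le CT(\mathcal C)\le C\,\mathrm{cut}(\mathcal C).$$
Refining does not reduce the number of blocks, so $\Delta_t(\mathcal P_t\wedge\mathcal C)\le C\,\mathrm{cut}(\mathcal C)$. Let $\mathcal Q$ maximize $\Phi_t$ among refinements of $\mathcal C$. It satisfies the same bound, and its nonsingleton blocks have $\mathcal I\ge t$ because no split improves it.

Only parts (b)–(e) of Lemma 7 were used. For a template they hold directly, with $s_e=w_e$ on edges and zero on other pairs. ∎

**Proof of Lemma 9.** Each sample second moment has variance at most $2/n_k$. Since $u_k(\log p)^{-1/4}=(\log p)^{1/4}/\sqrt{n_k}=o(1)$, Chebyshev's inequality gives (5).

On this event, every matrix $A$ on the segment from $\Sigma_{k,B}$ to $R_{k,B}$ has eigenvalues at least $1/(2\xi)$. By Lemma 7(a), $\|A-I\|_F=O(u_k)$, and hence $\|A^{-1}-I\|_F=O(u_k)$. The matrix $R_{k,B}-\Sigma_{k,B}$ has zero diagonal, so the derivative of $\log\det$ along the segment is
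$$\mathrm{tr}\{(A^{-1}-I)(R_{k,B}-\Sigma_{k,B})\}=o(u_k^2).$$
Dividing by $2u_k^2$ and summing over $k$ proves the claim. ∎

**Proof of Lemma 10.** We may assume $x\ge0$. Let $P$ be the law of the data on the set, and let $Q$ be the product of its marginals on the blocks. Fix $r>1$ and put $\beta=1-1/r$.

Under $Q$, we use the classical factorization of the statistic of Wilks (1935). Order the variables block by block, and consider a variable with $j$ predecessors in its own block and $m$ in earlier blocks. In class $k$, divide its residual sum of squares on all predecessors by that on the predecessors in its own block. Given the predecessors, this ratio has law $\mathrm{Beta}((n_k-j-m)/2,\,m/2)$, and it equals one if $m=0$. The ratios are therefore independent.

The quantity $p^{\hat T(\mathcal P)}$ is the product of these ratios raised to the powers $-n_k/2$. By the beta integral, the moment of order $-\beta n_k/2$ of each ratio tends to $(1-\beta)^{-m/2}$ as $n_k\to\infty$. Hence $\mathbb E_Q\,p^{\beta\hat T}=O(1)$, and
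$$Q(\hat T\ge x)=O(p^{-\beta x}).$$

To pass to $P$, let $1+z$ range over the eigenvalues of $\tilde\Sigma^{1/2}\Sigma^{-1}\tilde\Sigma^{1/2}$, where $\Sigma$ and $\tilde\Sigma$ are the class-$k$ covariances under $P$ and $Q$. Then $\sum z^2\le CL^2\eta u_k^2$. For small $\eta$, all $|rz|\le1/2$. One observation then contributes
$$\prod(1+z)^{r/2}(1+rz)^{-1/2}\le\exp\Big(\frac{r^2}2\sum z^2\Big)$$
to $\mathbb E_Q(dP/dQ)^r$. Hölder's inequality gives
$$P(\hat T\ge x)=O\big(p^{-\beta^2x+CrL^2\eta}\big).$$
Choose $r$ with $(1-\beta^2)x_0\le\gamma/3$, and then $\eta$ small enough that $CrL^2\eta\le\gamma/3$. ∎

**Proof of Corollary 3.** The function $T$ is the sum of the nonnegative functions computed from the individual classes. Taking minima in (2) gives the first inequality. In particular, each joint index is at least the corresponding single-class index, which gives the second. Now apply Theorem 2 to the joint model and to each class. ∎

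**Proof of Corollary 4.** By Lemma 8(a), $\mathcal P_t$ is determined by the indices, so it is invariant under cyclic shifts. Its blocks are then cosets of a subgroup of $\mathbb Z_p$. Since $p$ is prime, it is either $\{V\}$ or the partition into singletons. These have $\Phi_t=t$ and $\Phi_t=tp-(p-1)J$, respectively. Hence $\mathcal P_t=\{V\}$ exactly when $t\le J$, and $\lambda_{ij}=J$.

Bounded bandwidth implies (A.3). Apply Theorem 2, using a sufficiently small accuracy parameter for the lower bound. Here we exclude the trivial model with no edges, so there are at least $p$ class edges. ∎

**Proof of Proposition 6.** Let $n_1/\log p\to\infty$, $a_0=1/2$ and $a_1=2$. Take as template a matching of $\lfloor dp/4\rfloor$ edges with $\theta'_{1,e}=u_1$, and let the family consist of all its placements. Every edge has index $w_e=1/2$. By Theorem 5 with the uniform placement, every estimator has average risk at least $(d/4-o(1))p$.

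Now fix one member, and estimate by maximum likelihood over its relabelings. If two relabelings $\Theta,\tilde\Theta$ have graphs differing in $x$ pairs, then $\|\Theta-\tilde\Theta\|_F^2\ge(2-o(1))xu_1^2$. Put
$$\bar\Theta=\frac{\Theta+\tilde\Theta}2,\qquad A=\frac12\,\bar\Theta^{-1/2}(\Theta-\tilde\Theta)\bar\Theta^{-1/2}.$$
Since $\bar\Theta=I+o(1)$ in operator norm, the Hellinger affinity of the two data laws is
$$\det(I-A^2)^{n_1/4}\le\exp(-n_1\|A\|_F^2/4)\le p^{-(1-o(1))x/8}.$$
This bounds the probability that the wrong relabeling has likelihood at least that of the true one. A union bound over at most $p^p$ relabelings shows that more than $9p$ errors occur with probability at most $p^{-p/8+o(p)}$. Hence $\mathcal R^*\le10p$ for large $p$. ∎
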